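# Gaussian Width Determines the Regret of Learning with Preference Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In online preference learning, a system presents an object, the user replies with a better one, and no utility is ever observed. The optimal regret is known when the utility vector and the features range over Euclidean balls in $\mathbb R^N$. We determine it for every pair of norms and every horizon $T\ge N$, up to a factor $O(\log^3 N)$. It is the Gaussian width of the set of utility vectors after the best linear change of features. The upper bound is independent of $T$, tolerates weak and noisy feedback, and comes from a polynomial-time algorithm. The lower bound holds even for a learner that is shown the exact utility of every object after each round. Preferences are therefore as useful as full numerical feedback in every such geometry, up to logarithms of the dimension. For $s$-sparse utilities we obtain the exact order $\Theta(\sqrt s\log(eN/s))$.

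## 1 Introduction

A system that learns from its users' corrections typically has many features and some knowledge of how utility depends on them. Consider two cases:

- **Web Search:** Rankings are described by millions of features, of which only a few matter to a given user.
- **Movie Recommendation:** The weights that $n$ users give to $n$ movie attributes form a matrix of low rank.

Shivaswamy and Joachims [1, 2] modeled such interactions as online learning with preference feedback, and showed that their Preference Perceptron has total regret $O(\sqrt T)$. They placed the model between the expert setting, where all utilities are revealed, and the bandit setting, where one is. This raises two questions. What is the best regret for a given family of utilities? How much is lost by never seeing a utility value?

The first question has been answered for Euclidean balls, under the names online inverse optimization [3] and contextual recommendation [4]. The total regret was reduced to $O(N\log T)$ [4, 5], and then to $O(N)$ by Cai et al. [6], following a since-withdrawn preprint of Dewasurendra. Sakaue [7] obtained the optimal order $\sqrt N$, and Gupta et al. [8] attained it in polynomial time. Later work treats suboptimal feedback [9] and lowers the cost per round [10]. However, no choice of coordinates brings the Euclidean bound below $\sqrt N$ times the largest utility. For sparse utilities this can be exponentially larger than the true regret.

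We answer both questions for all norms. Our algorithm averages a perturbed leader over Gaussian noise. Such averages appear as Steiner points in convex body chasing [11, 12], and their multiplicative stability is used in [13]. We show that this stability lets each preference pay for its own unobserved regret, apart from a Gaussian tail. To keep the tails from accumulating, we use a discrete-time form of the revocable updates of [8]. Our lower bound joins an entropy argument to a geometric argument of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [14].

The next sections give the model, the algorithm and its regret bound, the lower bound, and examples.

## 2 Online Preference Learning Model

We use the model of [1]. In round $t$ the learner sees a context $x_t$, presents an object $y_t$, and receives an object $\bar y_t$ from the user. The utility is $U(x,y)=w^{*\top}\phi(x,y)$, where the feature map $\phi$ is known, $\|\phi\|\le R$, and $w^*\in\mathbb R^N$ is hidden. Contexts and feedback may be chosen adaptively, and maxima over objects are assumed to be attained. With $y_t^*$ an optimal object, the average regret is
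$$
\mathrm{REGRET}_T=\frac1T\sum_{t=1}^T\big(U(x_t,y_t^*)-U(x_t,y_t)\big).
$$
We call $T\cdot\mathrm{REGRET}_T$ the *total regret*. Feedback is *$\alpha$-informative*, for $\alpha\in(0,1]$ and slacks $\xi_t\ge0$, if
$$
U(x_t,\bar y_t)-U(x_t,y_t)\ \ge\ \alpha\big(U(x_t,y_t^*)-U(x_t,y_t)\big)-\xi_t. \tag{1}
$$

The learner knows neither $\alpha$ nor the slacks. It does know a compact convex set $W$ that contains $w^*$. Let $D>0$ be the diameter of $W$. Its *Gaussian width* is
$$
\omega=\omega(W)=\mathbb E\max_{w\in W}Z^\top w,\qquad Z\sim\mathcal N(0,I_N).
$$
Taking a convex hull changes neither $D$ nor $\omega$, so our upper bound also covers nonconvex sets. Put
$$
\Lambda=\log\frac{eND^2}{\omega^2}.
$$
Since $D/\sqrt{2\pi}\le\omega\le D\sqrt N$, we have $1\le\Lambda\le\log(2\pi eN)$.

Throughout, $B$ is the Euclidean unit ball, $r_\pm=\max\{\pm r,0\}$, and $c,C$ are positive universal constants.

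## 3 Algorithm

Let $w_t$ be the learner's estimate in round $t$. The feedback defines a vector and an affine function,
$$
g_t=\frac{\phi(x_t,\bar y_t)-\phi(x_t,y_t)}{2R},\qquad r_t(w)=g_t^\top(w-w_t).
$$
We score a candidate $w$ by $h(r_t(w))$, where $h(r)=\min\{r,4r\}$. Disagreement with the feedback thus counts four times as much as agreement.

The algorithm divides past rounds into a set $\mathcal C$ of *coarse* rounds and a set $\mathcal F$ of *fine* rounds. Each fine round $j$ has a multiplier $\lambda_j\in[1,4]$. The rounds in a subset $\mathcal L\subseteq\mathcal F$ are *live*: their multipliers may still change, and each has a size $u_j>0$. Fix any $w_0\in W$ and set
$$
\sigma=3000\sqrt\Lambda,\qquad \eta=\omega/D^2,\qquad \delta=e^{-2\Lambda}/\eta .
$$
The current state defines an objective, a maximizer and a potential:
$$
\begin{aligned}
J(w)&=\sum_{j\in\mathcal C}h(r_j(w))+\sum_{j\in\mathcal F}\lambda_jr_j(w)-\frac\eta2\|w-w_0\|^2,\\
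\hat w(v)&=\operatorname*{argmax}_{w\in W}\ \big[J(w)+v^\top w\big],\\
\Psi&=\mathbb E\max_{w\in W}\big[J(w)+\sigma Z^\top w\big]-\sum_{j\in\mathcal L}u_j(\lambda_j-1)(4-\lambda_j).
\end{aligned}
$$
The potential is convex in the multipliers. To *rebalance*, the algorithm minimizes $\Psi$ over the live multipliers in $[1,4]^{\mathcal L}$, and then permanently removes from $\mathcal L$ every $j$ with $\lambda_j\in\{1,4\}$.

> Start with $\mathcal C=\mathcal F=\mathcal L=\emptyset$. For $t=1,2,\dots$:
>
> 1. Set $w_t\leftarrow\mathbb E\,\hat w(\sigma Z)$.
> 2. Given $x_t$, present $y_t\in\operatorname{argmax}_y w_t^\top\phi(x_t,y)$ and receive $\bar y_t$.
> 3. Set $a_t\leftarrow\mathbb E\,[r_t(\hat w(\sigma Z))_+]$.
> 4. If $a_t\ge4\delta$, add $t$ to $\mathcal C$ and rebalance.
> 5. Otherwise, add $t$ to $\mathcal F$ with $\lambda_t=2$ and rebalance. Using the new state, set $u_t\leftarrow r_t(\mathbb E\,\hat w(\sigma Z))$. If $u_t>0$, add $t$ to $\mathcal L$.
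>
> **Figure 1:** Perturbed Preference Perceptron.

Without the constraint $w\in W$, and with all rounds fine and equally weighted, $w_t-w_0$ would be a multiple of the Preference Perceptron's vector $\sum_{j<t}g_j$.

**Theorem 1.** *For every $w^*\in W$, every $T$ and all feedback satisfying (1), the algorithm in Figure 1 guarantees*
$$
\mathrm{REGRET}_T\ \le\ \frac{4}{\alpha T}\sum_{t=1}^T\xi_t+\frac{C\,R\,\omega(W)\sqrt\Lambda}{\alpha T}.
$$

The proof is in Appendix A. Without slack, the total regret stays bounded for all time. For $W=B$ we have $\omega\asymp\sqrt N$ and $\Lambda=O(1)$, so the optimal Euclidean bound of [7, 8] is a special case with no logarithmic loss.

The expectations and minimizations need not be exact, as Appendix B shows.

**Theorem 2.** *Given $R,D,\omega$, a number $\beta\in(0,1)$ and an oracle for Euclidean projection onto $W$, there is a randomized implementation whose round $t$ uses one maximization over objects and $\mathrm{poly}(N,t,\log(1/\beta))$ arithmetic operations, Gaussian samples and projections. With probability at least $1-\beta$, it satisfies the bound of Theorem 1 for all $T$.*

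The proof of Theorem 1 gives a more general inequality. For any adaptively chosen $g_t\in B$, every $w\in W$ and every $T$,
$$
\sum_{t=1}^T h\big(g_t^\top(w-w_t)\big)\le 2\sigma\omega. \tag{2}
$$
This has two further consequences:

- In contextual search, the learner guesses $w^{*\top}v_t$ for some $v_t\in B$ and learns only the sign of its error. Guessing $w_t^\top v_t$ and taking $g_t=\pm v_t$ gives total absolute error $O(\omega\sqrt\Lambda)$. The rate $\sqrt N$ for the ball appears in [15].
- If $f$ is convex and $-g_t\in B$ is a subgradient at $w_t$, then $\sum_t(f(w_t)-\min_Wf)=O(\omega\sqrt\Lambda)$. No function values are used. For the $\ell_1$ ball, a final error of $\tilde O(1/T)$ was obtained in [16].

## 4 Optimality for Every Pair of Norms

Let $K$ and $W$ be origin-symmetric convex bodies in $\mathbb R^N$. Suppose that $w^*\in W$ and that a context may offer any finite set of feature vectors from $K$. Let $V_T(K,W)$ be the minimax expected total regret over all randomized learners when the user returns an optimal object. Let $V_T^{\rm full}(K,W)$ be the same quantity when the learner is also shown $U(x_t,y)$ for every $y$ after each round.

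For an invertible matrix $A$, replacing $\phi$ by $A^{-1}\phi$ and $w^*$ by $A^\top w^*$ preserves all utilities. The smallest width obtainable with features in the unit ball is
$$
\omega^*(K,W)=\inf\{\omega(A^\top W):\ K\subseteq AB\}.
$$

**Theorem 3.** *For all such $K,W$ and all $T\ge N$,*
$$
\frac{c\,\omega^*(K,W)}{\log^{5/2}(2N)}\ \le\ V_T^{\rm full}(K,W)\ \le\ V_T(K,W)\ \le\ C\,\omega^*(K,W)\sqrt{\log(2N)}.
$$
*The lower bound uses two objects per round and contexts that do not depend on the learner's actions.*

The proof is in Appendix C. An unlimited number of rounds with preference feedback therefore costs at most $O(\log^3(2N))$ times as much as $N$ rounds with full numerical feedback. Optimal feedback is $\alpha$-informative for every $\alpha$, so Theorems 1 and 3 give the same characterization for each fixed $\alpha$ without slack.

The matrix $A$ depends only on $K$ and $W$ and is chosen once. The cost of choosing it is not counted in Theorem 2. For $K=B$ the identity is optimal, so Theorem 1 is nearly tight for every symmetric $W$.

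The quantity $\omega^*$ is the factorization constant of [14]. It is shown there to approximate the vector balancing constant
$$
\sup_{m,\ v_1,\dots,v_m\in K}\ \min_{\epsilon\in\{\pm1\}^m}\ \max_{w\in W}\ \sum_i\epsilon_i\,w^\top v_i
$$
within a factor $O(\log^{5/2}(2N))$. Up to logarithms, the minimax regret is thus also the hereditary discrepancy of the features with respect to the utilities.

## 5 Examples

**Sparse utilities.** Let $W_s$ be the convex hull of the unit vectors with at most $s$ nonzero entries. Here Theorem 1 is optimal up to a constant.

**Theorem 4.** *For $1\le s\le N\le T$, we have $V_T(B,W_s)=\Theta\big(\sqrt s\,\log(eN/s)\big)$.*

Since $\omega(W_1)=O(\sqrt{\log(2N)})$, this also shows that the factor $\sqrt\Lambda$ in Theorem 1 cannot be removed.

**Other geometries.** The table compares orders of total regret with the Euclidean bound $RD\sqrt N$. Appendix D proves Theorem 4 and the remaining entries.

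| Utility vectors | Features | Euclidean bound | Theorem 1 | Lower bound |
|---|---|---|---|---|
| $\ell_2$ ball | $\ell_2$ ball | $\sqrt N$ | $\sqrt N$ | $\sqrt N$ |
| $\ell_1$ ball | $\ell_2$ ball | $\sqrt N$ | $\log N$ | $\log N$ |
| $\ell_1$ ball | $\ell_\infty$ ball | $N$ | $\sqrt N\log N$ | $\sqrt N$ |
| $n\times n$, rank $\le q$, Frobenius norm $\le1$ | Frobenius ball | $n$ | $\sqrt{qn\log(en/q)}$ | $\sqrt{qn}$ |

## 6 Conclusions

Once the horizon reaches the dimension, the regret of online preference learning is governed by Gaussian width, and one algorithm attains it up to logarithms in every normed geometry. In this minimax sense, the model lies at the expert end of the range described in [1]. We have not determined the exact logarithmic factor for general norms, the regret for $T<N$, or the optimal dependence on $\alpha$.

## A Proof of Theorem 1

We need three lemmas. The first says that a bounded shift of wide Gaussian noise has little effect on the mean of a nonnegative function.

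**Lemma 1.** *Let $\sigma\ge3000$ and $\|v\|\le4$, and let $f:\mathbb R^N\to[0,\infty)$ be $L$-Lipschitz. Then*
$$
\mathbb Ef(\sigma Z+v)\le\tfrac32\,\mathbb Ef(\sigma Z)+Le^{-\sigma^2/3000}.
$$

**Proof.** Write $X=f(\sigma Z)$ and $\ell=\exp(v^\top Z/\sigma-\|v\|^2/(2\sigma^2))$. A change of variables and Hölder's inequality give
$$
\mathbb Ef(\sigma Z+v)=\mathbb E[X\ell]\le\tfrac54\mathbb EX+\kappa\,(\mathbb EX^2)^{1/2},\qquad \kappa=(\mathbb E\ell^4)^{1/4}\Pr[\ell>\tfrac54]^{1/4}.
$$
The Gaussian Poincaré inequality gives $(\mathbb EX^2)^{1/2}\le\mathbb EX+L\sigma$. Also $(\mathbb E\ell^4)^{1/4}\le e^{24/\sigma^2}$, and
$$
\Pr[\ell>\tfrac54]\le e^{-\sigma^2\log^2(5/4)/32}\le e^{-\sigma^2/650}.
$$
For $\sigma\ge3000$, it follows that $\kappa\le1/4$ and $\sigma\kappa\le e^{-\sigma^2/3000}$. ∎

The objective $J$ is $\eta$-strongly concave. Adding the optimality inequalities at two maximizers gives
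$$
\eta\|\hat w(v)-\hat w(v')\|^2\le(v-v')^\top(\hat w(v)-\hat w(v')). \tag{3}
$$
In particular, $\hat w$ is $1/\eta$-Lipschitz. Write $\Phi(J)=\mathbb E\max_{w\in W}[J(w)+\sigma Z^\top w]$.

**Lemma 2.** *If $J$ is the objective at the start of round $t$, then*
$$
\Phi(J+h\circ r_t)-\Phi(J)\le-a_t+4\delta,\qquad \Phi(J+3r_t)-\Phi(J)\le\tfrac92a_t+3\delta .
$$

**Proof.** For fixed $Z$, let $\chi(\theta)=\max_{w\in W}[J(w)+\sigma Z^\top w+\theta r_t(w)]$. This function is convex, with derivative $\chi'(\theta)=r_t(\hat w(\sigma Z+\theta g_t))$. Since $\mathbb E\chi'(0)=r_t(w_t)=0$, both $\chi'(0)_+$ and $\chi'(0)_-$ have mean $a_t$.

The functions $r_t(\hat w(\cdot))_\pm$ and their translates are $1/\eta$-Lipschitz, and $e^{-\sigma^2/3000}/\eta\le\delta$. For $\theta\in[0,4]$, Lemma 1 with shifts $\pm\theta g_t$ therefore gives
$$
\mathbb E[\chi'(\theta)_+]\le\tfrac32a_t+\delta,\qquad a_t\le\tfrac32\,\mathbb E[\chi'(\theta)_-]+\delta. \tag{4}
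$$
Integrating the first inequality over $[0,3]$ proves the second claim.

For the first claim, note that $h(r)\le\theta r$ for every $\theta\in[1,4]$. After adding $h\circ r_t$, the maximum for this $Z$ is thus at most $\min_{[1,4]}\chi$. Because $\chi'$ is nondecreasing,
$$
\min_{[1,4]}\chi-\chi(0)=\int_0^1\chi'(\theta)_+\,d\theta-\int_0^4\chi'(\theta)_-\,d\theta .
$$
By (4), the mean of the right side is at most $\frac32a_t+\delta-\frac83(a_t-\delta)\le-a_t+4\delta$. ∎

The third lemma adapts the argument used in [8, 10] to bound the updates that are never revoked.

**Lemma 3.** *Let $g_1,\dots,g_m\in B$ and $u_1,\dots,u_m\in(0,\gamma]$. Put $M_0=\eta I$ and $M_i=M_{i-1}+g_ig_i^\top/(2u_i)$. If $u_i\le4\,g_i^\top M_{i-1}^{-1}g_i$ for all $i$, then $\sum_iu_i\le45N\sqrt{\gamma/\eta}$.*

**Proof.** Let $\Theta(M)=\log\det(M+I/\gamma)-\log\det M$, which is nonnegative. Initially,
$$
\Theta(M_0)=N\log\big(1+1/(\eta\gamma)\big)\le N/\sqrt{\eta\gamma}.
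$$
At step $i$, put $p=g_i^\top M_{i-1}^{-1}g_i$ and $p'=g_i^\top(M_{i-1}+I/\gamma)^{-1}g_i$. The function $\mu\mapsto\gamma\mu/(\gamma+\mu)$ is concave and vanishes at zero, and $\|g_i\|\le1$. Jensen's inequality in an eigenbasis of $M_{i-1}^{-1}$ thus gives $p'\le\gamma p/(\gamma+p)$. By the matrix determinant lemma and $p\ge u_i/4$,
$$
\Theta(M_{i-1})-\Theta(M_i)=\log\frac{2u_i+p}{2u_i+p'}\ge\frac{p-p'}{2u_i+p}\ge\frac{p}{2u_i+p}\cdot\frac{p}{\gamma+p}\ge\frac19\cdot\frac{u_i}{5\gamma}.
$$
Summing over $i$ finishes the proof. ∎

We now show that $\Psi$ never increases and that the live sizes have a small sum.

**Stationarity.** For live $j$, the derivative of $\Psi$ in $\lambda_j$ is $r_j(\mathbb E\hat w(\sigma Z))-u_j(5-2\lambda_j)$. It vanishes for every $j$ that stays live after rebalancing, because that multiplier is interior. It also vanishes for a newly live round, by the definition of its size and because its multiplier is $2$. Hence, at the start of each round $t$,
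$$
r_j(w_t)=u_j(5-2\lambda_j)\qquad\text{for all }j\in\mathcal L. \tag{5}
$$
Removing an index from $\mathcal L$ does not change $\Psi$, since its term vanishes at the endpoints.

**Coarse rounds.** If $a_t\ge4\delta$, adding $h\circ r_t$ does not increase $\Psi$, by Lemma 2. Rebalancing cannot increase it either.

**Fine rounds.** Let $\Psi(\lambda,\theta)$ be the potential with live multipliers $\lambda$ and with $\theta r_t$ added to $J$. It is jointly convex and differentiable. Let $\lambda$ and $\lambda'$ be the multipliers before and after rebalancing, and put $\Delta_j=\lambda_j'-\lambda_j$.

By (5) and $r_t(w_t)=0$, the point $(\lambda,0)$ is a global minimizer. Optimality of $\lambda'$ on the box gives
$$
\Delta_j\,\partial_j\Psi(\lambda',2)\le0\qquad\text{for each previously live }j. \tag{6}
$$
Moreover, $\partial_\theta\Psi(\lambda',2)=u_t$. Convexity therefore implies, for every $\theta$,
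$$
\Psi(\lambda,\theta)\ge\Psi(\lambda',2)+(\theta-2)u_t. \tag{7}
$$
The potential at the end of the round is $\Psi(\lambda',2)-2(u_t)_+$. By (7) with $\theta=0$, it has not increased. Taking $\theta=3$, and using Lemma 2 with $a_t<4\delta$, we also get
$$
u_t\le\Psi(\lambda,3)-\Psi(\lambda',2)\le\Psi(\lambda,3)-\Psi(\lambda,0)\le21\delta. \tag{8}
$$

**The live sizes.** In a fine round, put $d=w_{t+1}-w_t$, so that $g_t^\top d=u_t$. The objective changes by an affine function with gradient $2g_t+\sum_j\Delta_jg_j$. Taking expectations in (3) and applying Jensen's inequality gives
$$
\eta\|d\|^2\le2u_t+\sum_j\Delta_j\,g_j^\top d .
$$
By (5), $\partial_j\Psi(\lambda',2)=g_j^\top d+2u_j\Delta_j$. Thus (6) gives $\Delta_j\,g_j^\top d\le-2u_j\Delta_j^2\le0$. If $j$ stays live, the derivative is zero, and so $\Delta_j\,g_j^\top d=-(g_j^\top d)^2/(2u_j)$.

Let $\mathcal L_T$ be the live set after round $T$, and take $t\in\mathcal L_T$. Every earlier member of $\mathcal L_T$ stayed live in round $t$. Hence
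$$
d^\top Md\le2u_t,\qquad\text{where } M=\eta I+\sum_{j\in\mathcal L_T,\ j<t}\frac{g_jg_j^\top}{2u_j}. \tag{9}
$$
Cauchy–Schwarz gives $u_t^2=(g_t^\top d)^2\le2u_t\,g_t^\top M^{-1}g_t$. Together with (8), this lets us apply Lemma 3 to $\mathcal L_T$ with $\gamma=21\delta$:
$$
\sum_{j\in\mathcal L_T}u_j\le45\sqrt{21}\,\frac{Ne^{-\Lambda}}{\eta}=\frac{45\sqrt{21}}{e}\,\omega\le76\,\omega .
$$

**The regret.** Initially $\Psi\le\sigma\omega$. Fix $w\in W$. We have $\Phi(J)\ge J(w)$ and $\lambda_jr_j(w)\ge h(r_j(w))$, and $(\lambda-1)(4-\lambda)\le9/4$. After round $T$, therefore,
$$
\sigma\omega\ \ge\ \Psi\ \ge\ \sum_{t=1}^Th(r_t(w))-\frac\omega2-171\,\omega .
$$
Since $\sigma\ge3000$, this proves (2).

Let $\rho_t=U(x_t,y_t^*)-U(x_t,y_t)\ge0$. The choice of $y_t$ gives $g_t^\top w_t\le0$, so (1) implies $2R\,r_t(w^*)\ge\alpha\rho_t-\xi_t$. As $h$ is increasing and positively homogeneous,
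$$
2R\,h(r_t(w^*))\ge h(\alpha\rho_t-\xi_t)\ge\alpha\rho_t-4\xi_t .
$$
Summing and applying (2) gives $\alpha\sum_t\rho_t\le4\sum_t\xi_t+4R\sigma\omega$. ∎

## B Proof of Theorem 2

Rescale so that $D=1$. Then $\sigma,\eta,1/\eta$ and $1/\delta$ are polynomially bounded in $N$, and $\delta\le\omega$. In round $t$, put $\tau=\delta/t^2$ and $\varepsilon=\tau/(C_1t)$, where $C_1$ is a large constant. We make three changes to Figure 1.

1. *Small sizes.* A fine round becomes live only if its estimated size $u_t$ is at least $\tau$.

2. *Expectations.* Projected supergradient ascent finds $\hat w(v)$ to accuracy $\varepsilon'$ in $\mathrm{poly}(N,t,\|v\|,1/\varepsilon')$ steps. Averages over fresh Gaussian samples then estimate $\mathbb E\hat w(\sigma Z)$, $a_t$ and $\nabla\Psi$ to any inverse-polynomial accuracy. The first of these estimates lies in $W$. By Hoeffding's inequality and Gaussian tail bounds, polynomial work makes all estimates in round $t$ accurate except with probability $\beta/(2t^2)$.

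3. *Rebalancing.* In the live multipliers, $\Psi$ is $2\tau$-strongly convex, and its gradient has a polynomial Lipschitz constant. Projected gradient descent with estimated gradients therefore gets within distance $\varepsilon'$ of the minimizer in polynomial time. We then round each coordinate within $\varepsilon'$ of an endpoint to that endpoint. Every endpoint coordinate of the exact minimizer is rounded to its correct value. For a small enough inverse-polynomial $\varepsilon'$, the optimality conditions on the box hold within $\varepsilon$ in each coordinate.

Suppose that all estimates are accurate to $\varepsilon$, and let $d$ denote the difference of the exact means. Then (5), (6), $\mathbb E\chi'(0)=0$ and $g_t^\top d=u_t$ hold with error $O(\varepsilon)$.

The multipliers are bounded and $h$ is $4$-Lipschitz. Hence Lemma 2, the bound for coarse rounds, (7) at $\theta\in\{0,3\}$, and (8) hold with error $O(t\varepsilon)$. So does (9), because a surviving index satisfies $g_j^\top d=-2u_j\Delta_j+O(\varepsilon)$ and $u_j\ge\tau\ge\varepsilon$, which gives
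$$
(g_j^\top d)^2/(2u_j)=2u_j\Delta_j^2+O(\varepsilon).
$$

A fine round that does not become live raises $\Psi$ by at most $2\tau+O(t\varepsilon)$. Any other round raises it by $O(t\varepsilon)$. The total increase is $O(\sum_t\delta/t^2)=O(\omega)$.

A round that becomes live has $u_t\ge\tau$. For $C_1$ large, it therefore satisfies
$$
u_t\le22\delta,\qquad d^\top Md\le3u_t,\qquad g_t^\top d\ge0.9\,u_t .
$$
Thus $u_t\le4g_t^\top M^{-1}g_t$, and Lemma 3 applies with $\gamma=22\delta$. The last step of Appendix A is unchanged apart from constants. ∎

## C Proof of Theorem 3

The middle inequality is immediate. The upper bound is Theorem 1 applied to $A^{-1}\phi$ and $A^\top W$.

For the lower bound, we use Pisier's $K$-convexity inequality [17, Chapter 2] in the following form. Let $\|\cdot\|_P$ be any norm on $\mathbb R^k$, let $z\sim\mathcal N(0,I_k)$, and let $F:\mathbb R^k\to\mathbb R^k$ be square integrable. Then the matrix $Q=\mathbb E[F(z)z^\top]$ satisfies
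$$
(\mathbb E\|Qz\|_P^2)^{1/2}\le C\log(2k)\,(\mathbb E\|F(z)\|_P^2)^{1/2}. \tag{10}
$$

The next lemma is a polar form of the volume bound in [14]. We include a proof along their lines.

**Lemma 4.** *Let $K$ be a symmetric convex body and $W$ a symmetric compact convex set. There are $k\le N$ and $v_1,\dots,v_k\in K$ such that $P=\{(w^\top v_i)_{i\le k}:w\in W\}$ satisfies*
$$
k\operatorname{vol}(P)^{1/k}\ge c\,\omega^*(K,W)/\log^{5/2}(2N).
$$

**Proof.** We may assume that $W$ has nonempty interior. Otherwise, apply the result to $W+\varepsilon B$ and pass to a subsequence along which $k$ is constant and the $v_i$ converge. The infimum defining $\omega^*$ is now attained. Change coordinates so that it is attained at $A=I$. Then $K\subseteq B$ and $\omega:=\omega(W)=\omega^*(K,W)$.

Let $w(Z)$ be the almost surely unique maximizer of $Z^\top w$ over $W$, and put $S=\mathbb E[w(Z)Z^\top]/\omega$. Then $\operatorname{tr}S=1$, and $\omega S$ is the gradient of $A\mapsto\omega(A^\top W)$ at $I$. This function is constant on orthogonal matrices, so $S$ is symmetric.

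We claim that $S=\mathbb E[vv^\top]$ for some random unit vector $v\in K$. Unit vectors exist in $K$, since otherwise $A$ could be scaled down. If the claim fails, separation gives a symmetric $H$ such that $\operatorname{tr}(HS)<v^\top Hv$ for all unit $v\in K$. After subtracting a multiple of $I$, we may assume that $\operatorname{tr}(HS)<0<v^\top Hv$. By compactness, $A=I+\varepsilon H$ satisfies $K\subseteq AB$ for small $\varepsilon>0$. It also has smaller width, a contradiction.

Let $\mu_1\ge\dots\ge\mu_N\ge0$ be the eigenvalues of $S$, and let $\ell=\sum_{i\le N}1/i$. The eigenvalues sum to one, so $\mu_k\ge1/(k\ell)$ for some $k$. Let the rows of $\Pi\in\mathbb R^{k\times N}$ be the top $k$ orthonormal eigenvectors. If the columns of $X=[v_1,\dots,v_k]$ are independent copies of $v$, then
$$
\mathbb E\det(\Pi X)^2=k!\prod_{i\le k}\mu_i\ge(e\ell)^{-k}.
$$
Fix $v_1,\dots,v_k$ for which $\det(\Pi X)^2\ge(e\ell)^{-k}$.

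Define $F(z)=\mathbb E[X^\top w(Z)\mid\Pi Z=z]$, which takes values in $P$. Its matrix $Q$ equals $\omega X^\top S\Pi^\top=\omega(\Pi X)^\top\operatorname{diag}(\mu_1,\dots,\mu_k)$. Therefore
$$
|\det Q|^{1/k}\ge\frac{\omega}{k\ell\sqrt{e\ell}} .
$$
In particular, $P$ spans $\mathbb R^k$ and is the unit ball of a norm. By (10) and Markov's inequality, $z\in\kappa Q^{-1}P$ with probability at least $1/2$, where $\kappa=2C\log(2k)$. The Gaussian density is at most $1/2$, so $\operatorname{vol}(\kappa Q^{-1}P)\ge1$. Hence $\operatorname{vol}(P)^{1/k}\ge|\det Q|^{1/k}/\kappa$. ∎

**A direction of known utility.** Let $b=\max_{w\in W,\,v\in K}w^\top v$, attained at $(w^\circ,v^\circ)$. Put $W'=\{w\in W:w^\top v^\circ=0\}$. Subtracting $(w^\top v^\circ/b)w^\circ$ from each $w\in W$ shows that $W\subseteq2W'+[-w^\circ,w^\circ]$.

The condition $K\subseteq AB$ says that $v^\top\Sigma^{-1}v\le1$ on $K$, where $\Sigma=AA^\top$. If $\Sigma$ satisfies it, so does
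$$
\Sigma'=2\big(\Sigma^{-1}+w^\circ w^{\circ\top}/b^2\big)^{-1}.
$$
We have $\Sigma'\preceq2\Sigma$ and $w^{\circ\top}\Sigma'w^\circ\le2b^2$. The mean of a convex function of a centered Gaussian is monotone in the covariance. It follows that
$$
\omega^*(K,W)\le\sqrt2\,\big(2\,\omega^*(K,W')+b\big).
$$
So either $b$ or $\omega^*(K,W')$ is at least $\omega^*(K,W)/5$.

In the first case, take $w^*=\pm w^\circ$ with a random sign and offer the features $\pm v^\circ$. One round has expected regret $b$.

**The hard sequence.** In the second case, apply Lemma 4 to $(K,W')$ to obtain $v_1,\dots,v_k$ and $P$. Draw $\zeta$ uniformly from $P$, let $w'$ be its least-norm preimage in $W'$, and set $w^*=(w^\circ+w')/2\in W$. For $t\le k$, define
$$
m_t=\mathbb E[\zeta_t\mid\zeta_1,\dots,\zeta_{t-1}],\qquad z_t=\frac13\Big(v_t-\frac{m_t+w^{\circ\top}v_t}{b}\,v^\circ\Big).
$$
The coefficient of $v^\circ$ inside the parentheses has absolute value at most $2$, so $z_t\in K$. Also $w^{*\top}z_t=(\zeta_t-m_t)/6$. In round $t$, offer the features $\pm z_t$.

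Even with full feedback, everything the learner has seen before choosing is determined by $\zeta_1,\dots,\zeta_{t-1}$ and its own randomness. Its choice therefore has expected utility zero. Its expected regret in round $t$ is $\nu_t/6$, where $\nu_t=\mathbb E|\zeta_t-m_t|$.

Write $\mathsf H$ for differential entropy. A real random variable with mean absolute value $\nu$ has entropy at most $\log(2e\nu)$. By the chain rule,
$$
\log\operatorname{vol}(P)=\sum_{t\le k}\mathsf H(\zeta_t\mid\zeta_1,\dots,\zeta_{t-1})\le\sum_{t\le k}\mathsf H(\zeta_t-m_t)\le\sum_{t\le k}\log(2e\nu_t).
$$
The arithmetic–geometric mean inequality now shows that the expected total regret is at least $k\operatorname{vol}(P)^{1/k}/(12e)$. Lemma 4 gives the stated bound.

In both cases, later rounds contribute nonnegative regret. Averaging yields, for each learner, a fixed $w^*$ and a fixed sequence of contexts with the required expected regret. ∎

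## D Proof of Theorem 4 and of the Table

**Upper bounds.** We have $c\sqrt s\le\omega(W_s)\le C\sqrt{s\log(eN/s)}$. The first inequality holds because $W_s$ contains an $s$-dimensional unit ball, and the second is [18, Lemma 2.3]. Hence $\Lambda=O(\log(eN/s))$, and Theorem 1 gives the upper bound in Theorem 4. Taking $s=1$ and $R=\sqrt N$ gives the third row of the table.

For matrices of rank at most $q$, the width is at most $\sqrt q\,\mathbb E\|Z\|_{\rm op}\le2\sqrt{qn}$. The set contains a unit ball of dimension $qn$, so the width is also at least $c\sqrt{qn}$. Thus $\Lambda=O(\log(en/q))$, which gives the fourth row.

**Lower bounds from random signs.** Let $w^*=m^{-1/2}\sum_{i\le m}\epsilon_ie_i$ with independent uniform signs, and offer $\pm e_i$ in round $i$. The expected total regret is $\sqrt m$. This gives $\sqrt s$ for sparse vectors and $\sqrt{qn}$ for matrices.

For the third row, let $m$ be the largest power of two not exceeding $N$. Let $H_1,\dots,H_m$ be the rows of a Hadamard matrix, padded with zeros. The vector $w^*=m^{-3/2}\sum_i\epsilon_iH_i$ has $\|w^*\|_1\le1$ and $w^{*\top}H_i=\epsilon_i/\sqrt m$. Offering $\pm H_i$ again gives $\sqrt m$.

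**The logarithm in Theorem 4.** Let $L=\lfloor\log_2(N/s)\rfloor$. Run $s$ knockout tournaments on disjoint sets of $2^L$ coordinates, and decide each match by a fair coin. Let $w^*$ equal $1/\sqrt s$ on the $s$ champions and zero elsewhere.

Present the fewer than $N$ matches in order of play. For a match between $i$ and $j$, offer $e_i$ and $e_j$, and let the user return the winner. This feedback is optimal, because the loser has utility zero.

The learner presents the loser with probability $1/2$. Whether the winner of the match becomes champion depends only on later coins, and is therefore independent of this event. Each champion plays $L$ matches, so the expected total regret is $\sqrt s\,L/2$. Combined with the bound $\sqrt s$, this gives $V_T(B,W_s)\ge c\sqrt s\log(eN/s)$. ∎
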